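# PRODUCTION SETS WITH INDIVISIBILITIES: THE WORST CASE OF THE PATH OF PRIMITIVE SETS

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

| Section | |
|---|---|
| I | Introduction |
| II | Primitive Sets, Labels and an Upper Bound |
| III | An Example with Two Variables |
| IV | Towers of Lattice Points |
| V | The General Construction |
| VI | Programs with No Redundant Inequalities |
| VII | Programs with Zero-One Variables |
| | Bibliography |

## I. Introduction

The solution of a linear program with $n$ variables is determined by $n$ of its inequalities. When the activity levels must be integral, as many as

$$N=2^n-1$$

may be needed, and this many always suffice [Doignon, 1973], [Bell, 1977], [Scarf, 1977]. An integer program with $m$ inequalities can therefore be solved, in a crude way, by examining every subset of $N$ of them.

An alternative, based on Sperner's Lemma, is proposed in [Scarf, 1979]. It follows a path of *primitive sets* which ends at the optimum. At each step at most $N$ inequalities, which we call the *active set*, are in use, and the others are disregarded. Scarf proves that the graph containing this path has no cycles, and takes this as a sign of kinship with the methods of convex programming. For two variables and three inequalities he accelerates the path by crossing, in single moves, long stretches on which the active set is constant. For two variables and $m$ inequalities, however, his polynomial algorithm examines all triples.

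It is natural to hope that the path itself is more selective than this enumeration. We shall show that in the worst case it is not, apart from a factor depending only on $n$.

Let $B(n,m)$ be the largest number of different active sets met by Scarf's algorithm on a feasible integer program with $n$ variables and $m$ inequalities. The algorithm is understood to use his labeling rule and his standard starting point, which are recalled in Section II.

**1.1 [Theorem].** *For every $n\ge1$ and every $m\ge N=2^n-1$,*

$$\lfloor m/N\rfloor^{N}\le B(n,m)\le (em/N)^{N}.$$

*In particular, for fixed $n$ the order of magnitude of $B(n,m)$ is exactly $m^{2^n-1}$. For fixed $n$, the programs giving the lower bound have integral data bounded by a polynomial in $m$.*

With two variables the path may thus pass through a fixed proportion of all triples of inequalities, and with three variables through a fixed proportion of all sets of seven. With $m=2N$ it may pass through $2^{2^n-1}$ active sets. These are also lower bounds on the number of stages in any acceleration which keeps the active set fixed during a stage.

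The programs of Theorem 1.1 contain parallel inequalities. At most one unit of the exponent is due to this feature.

**1.2 [Theorem].** *Let $n\ge2$ and $m\ge N$. There is a feasible integer program with $n$ variables and $m$ inequalities, none of them implied by the others over the real numbers, on which the algorithm meets at least $\lfloor (m-1)/(N-1)\rfloor^{N-1}$ active sets.*

In both of these theorems the activity levels range over long intervals. A different construction shows that the path may be doubly exponential in $n$ even when there are only $2^n$ production plans.

**1.3 [Theorem].** *For every $n\ge1$ there is a feasible program with $n$ zero-one variables, $N$ inequalities, and an integral matrix with entries at most $3$ in absolute value, on which the algorithm meets at least $\varphi_N$ active sets. Here $\varphi_N$ is the $N$-th Fibonacci number. On no program with $n$ zero-one variables does the algorithm meet more than $(2^n+1)2^{2^n}$ primitive sets.*

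Long paths are familiar for the simplex method [Klee, Minty, 1972] and for complementary pivoting [Murty, 1978], [Morris, 1994], [Savani, von Stengel, 2006]. Fibonacci numbers also appear in the last of these papers. Those paths move among bases of linear systems, and $m$ inequalities in $n$ real variables have at most $\binom mn$ bases. The exponent $2^n-1$ is an effect of indivisibility.

The closest earlier result is Theorem 11.7 of [Scarf, 1979], which exhibits many primitive sets for a single matrix with four rows and two columns. Our construction extends the sliding parallelograms of that example to all dimensions. I know of no earlier lower bound on the number of active sets along the path.

Our theorems concern this particular path, with a particular numbering of the inequalities. They do not bound the complexity of integer programming, which for fixed $n$ is polynomial [Lenstra, 1983] and can be made linear in $m$ by randomization [Clarkson, 1995]. It should also be kept in mind that the examples have at least $2^n-1$ inequalities.

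## II. Primitive Sets, Labels and an Upper Bound

Consider the program

$$\max\ a_0h\quad\text{subject to}\quad a_ih\ge b_i\ \ (i=1,\dots,m),\qquad h\in Z^n,$$

and let $A$ be the matrix with rows $a_0,\dots,a_m$. We assume *local finiteness*: for each $c$, only finitely many lattice points satisfy $Ah\ge c$. The algorithm works with the finite set $X$ of vectors $x=Ah$ whose coordinates are all at least $-M$, where $M$ is large. In Section VII, $X$ will instead be the image of $\{0,1\}^n$.

Ties in a coordinate are broken by comparing the two vectors lexicographically. This amounts to raising the coordinates very slightly, without changing the inequalities which any vector violates. Our lower bounds use only strict comparisons, so they hold for any way of breaking ties.

We adjoin *slack vectors* $\xi^0,\dots,\xi^m$. The vector $\xi^i$ is below all of $X$ in coordinate $i$ and above all of $X$ in the other coordinates. A collection of $m+1$ vectors, taken from $X$ and the slack vectors, is a *primitive set* if no member of $X$ exceeds their coordinatewise minimum in every coordinate. Its *active set* consists of those $i\in\{1,\dots,m\}$ for which $\xi^i$ is absent.

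The *label* of $x\in X$ is the largest $i\ge1$ with $x_i<b_i$, or $0$ if there is none. The label of $\xi^i$ is $i$. The algorithm starts with $\xi^1,\dots,\xi^m$ and the vector of $X$ with the largest zeroth coordinate. At each step it removes the older of the two vectors with a common label and brings in the unique replacement; at the first step it is the slack vector which leaves. It stops when all labels are present.

We shall not have to trace these steps, because of the following result.

**2.1 [Theorem]** ([Scarf, 1979], Section IV and Theorems 6.9 and 6.14). *Let $X$ be finite, with ties broken, and labeled as above. The primitive sets in which all of the labels $1,\dots,m$ occur form a single chain, leading from the initial set to the unique completely labeled set. The algorithm therefore passes through every one of them.*

This gives a simple test for recognizing an active set.

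**2.2 [Lemma].** *Let $J\subseteq\{1,\dots,m\}$, and let vectors $x^i\in X$ be given for $i\in J\cup\{0\}$. Suppose that*

1. *$x^i_i<x^j_i$ whenever $i\ne j$ are in $J\cup\{0\}$;*
2. *every other $x\in X$ has $x_i<x^i_i$ for some $i\in J\cup\{0\}$;*
3. *every member of $J$ is the label of one of the given vectors.*

*Then the algorithm meets the active set $J$.*

To see this, adjoin $\xi^i$ for each $i\notin J\cup\{0\}$. By conditions 1 and 2 the resulting $m+1$ vectors form a primitive set. By condition 3 they bear the labels $1,\dots,m$, and Theorem 2.1 applies.

The upper bound of Theorem 1.1 is a consequence of the familiar parity argument. If a primitive set contained more than $2^n$ members of $X$, two of them would come from lattice points congruent modulo $2$. Their midpoint would belong to $X$ and would lie strictly between them in the ordering of every coordinate. It would then exceed the coordinatewise minimum, which is impossible.

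For a feasible program $\xi^0$ never enters: its arrival would end the algorithm, and the final set does not contain it ([Scarf, 1979], Theorem 5.2). Every active set therefore has at most $N$ members, and the number of active sets is at most

$$\sum_{j\le N}\binom mj\le(em/N)^N .$$

## III. An Example with Two Variables

The idea of the lower bound is to make the path count. Consider the problem of maximizing $-y+h/1000$ over integers $h,y$, subject to three groups of ten inequalities:

$$\begin{aligned}
y-h/1000&\ge 100r-\tfrac12,\\
100h+y&\ge 10r-\tfrac12,\\
49-10h+y&\ge r-\tfrac12.
\end{aligned}$$

The groups are numbered in the order shown, and within each group $r$ takes the values $10,9,\dots,1$ in that order. For $s=0,\dots,999$ consider the parallelogram with vertices

$$H^0=(4+\lfloor s/10\rfloor,\ s+1),\qquad H^3=(5+\lfloor s/10\rfloor,\ s+1),$$

$$H^2=(-\lfloor s/100\rfloor,\ s),\qquad H^1=(1-\lfloor s/100\rfloor,\ s).$$

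Among these four points the objective is smallest at $H^0$, and the left side of the $i$-th group is smallest at $H^i$. By Lemma 4.2 below, the quadrilateral formed by the four supporting lines contains no further lattice point.

The left side of the first group is within $1/100$ of $s$ at $H^1$. That of the second group equals $s$ modulo $100$ at $H^2$, and that of the third equals $s$ modulo $10$ at $H^3$. Moreover $H^1$ satisfies the last two groups, and $H^2$ satisfies the last.

The label of $H^i$, for $i=1,2,3$, is therefore that inequality of group $i$ for which $r-1$ is the $i$-th decimal digit of $s$. By Lemma 2.2, the algorithm meets all one thousand triples which contain one inequality from each group.

In $n$ variables we need $2^n-1$ digits. We therefore need primitive sets with $2^n$ lattice points whose shapes can be adjusted in a great many independent ways.

## IV. Towers of Lattice Points

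**4.1 [Definition].** The single point of $Z^0$ is a *tower*. A tower in $Z^{k+1}$ is a set $(T\times\{s\})\cup(T'\times\{s+1\})$, where $s$ is an integer and $T,T'$ are towers in $Z^k$. The two parts are called its *layers*.

Placing two polyhedra on adjacent lattice hyperplanes is a standard construction; for its role in three dimensions see [Scarf, 1985]. By induction, a tower in $Z^k$ has $2^k$ points, one in each residue class modulo $2$, and its convex hull contains no other lattice point. Integral translates and negatives of towers are towers.

**4.2 [Lemma].** *Let $h^0,\dots,h^K$ be the points of a tower, and let $f_0,\dots,f_K$ be affine functions with $f_i(h^j)>f_i(h^i)$ for all $j\ne i$. Then no other lattice point satisfies $f_i(h)\ge f_i(h^i)$ for all $i$.*

Suppose there are such points, and let $h$ be one which is nearest to the convex hull of the tower. Its distance from the hull is positive. Choose $h^j$ congruent to $h$ modulo $2$.

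The lattice point $h'=(h+h^j)/2$ satisfies the same inequalities and is different from $h^j$. It is different from $h^i$ for $i\ne j$, since $f_i(h')>f_i(h^i)$. But its distance from the hull is at most half that of $h$. This contradiction proves the lemma.

We shall construct one set of functions which supports an entire family of towers.

**4.3 [Definition].** Let $K=2^k-1$, let $R$ be a positive integer, and let $\varepsilon$ be rational with $0<\varepsilon\le1/4$. An *adjustable system* of dimension $k$, range $R$ and tolerance $\varepsilon$ consists of rational affine functions $f_0,\dots,f_K$ of $k$ variables and, for each $t\in\{0,\dots,R\}^K$, a tower $h^0(t),\dots,h^K(t)$ and lattice points $g^1(t),\dots,g^K(t)$, such that

- (a) $f_i(h^j)>f_i(h^i)$ for all $j\ne i$;
- (b) $|f_i(h^i)-t_i|<\varepsilon$ for $i\ge1$;
- (c) $f_i(h^j)>t_i+1-\varepsilon$ for $0\le j<i$;
- (d) $|f_i(g^i)-t_i|<\varepsilon$ for $i\ge 1$, and $f_j(g^i)>t_j+1-\varepsilon$ for all $j\ge1$ with $j\ne i$;
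- (e) there is an integral vector $d$ along which $f_1,\dots,f_K$ are all strictly increasing.

Property (b) lets us set the $K$ row minima independently, and (c) will control the labels. Property (e) is needed for the induction, and (d) only for Section VI.

Given such a system, we *double* it as follows. Let $W$ be the finite set of all points $h^j(t)$ and $g^j(t)$. By (e) there is an integer $L$ for which the reflection $\rho(h)=Ld-h$ satisfies

$$f_i(\rho w)>R+3\qquad(w\in W,\ i\ge1).\tag{4.4}$$

Choose a rational $\eta>0$ with $\eta|f_0|<\varepsilon$ on $W\cup\rho W$. Let $\gamma_1=0$, and let $\gamma_2,\dots,\gamma_{2K+1}$ be any rational numbers in $[0,1]$, which we call *slopes*.

For $u=(s,t,t')\in\{0,\dots,R\}^{2K+1}$, so that $u_1=s$, we define the following functions of $(h,y)$ and points of $Z^{k+1}$. Here $i=1,\dots,K$.

$$\begin{array}{ll}
F_0=-y+\eta f_0(\rho h), & H^0=(\rho h^0(t'),\ s+1),\\[2pt]
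F_1=y+\eta f_0(h), & H^1=(h^0(t),\ s),\\[2pt]
F_{1+i}=f_i(h)+\gamma_{1+i}\,y, & H^{1+i}=(h^i(t),\ s),\\[2pt]
F_{K+1+i}=f_i(\rho h)+\gamma_{K+1+i}\,(y-1),\quad & H^{K+1+i}=(\rho h^i(t'),\ s+1).
\end{array}$$

The functions do not depend on $u$, and the points form a tower.

**4.5 [Lemma].** *Put $v_i=u_i+\gamma_is$ for $i\ge1$. Then*

- (A) *$F_i(H^j)>F_i(H^i)$ for all $j\ne i$, and the difference exceeds $1$ if $i\ge2$ and the two points are in different layers;*
- (B) *$|F_i(H^i)-v_i|<\varepsilon$ for $i\ge1$;*
- (C) *$F_i(H^j)>v_i+1-\varepsilon$ for $0\le j<i$.*

The function $F_1$ is within $\varepsilon$ of $s$ on the lower layer, and within $\varepsilon$ of $s+1$ on the upper layer. On the lower layer it has its unique minimum at $H^1$, by (a) for $f_0$. This gives all three assertions for $i=1$. The same reasoning, with the layers exchanged, gives (A) for $i=0$.

Now let $i\ge2$. On the layer containing $H^i$, the values of $F_i$ are those of the corresponding old function on the old tower, increased by $\gamma_is$. Within either layer the new indices are in the same order as the old ones. For $H^j$ in this layer the assertions therefore follow from (a), (b) and (c).

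If $H^j$ is in the other layer, then 4.4 gives

$$F_i(H^j)>R+3+\gamma_is-1\ge v_i+2.$$

Together with (B), this gives the remaining cases of (A) and (C), and the lemma is proved.

**4.6 [Theorem].** *Adjustable systems exist for every dimension, range and tolerance.*

In dimension zero take $f_0=0$; there is nothing to verify. To pass from $k$ to $k+1$, take a system of tolerance $\varepsilon/2$ and double it, with slopes $\gamma_i=\varepsilon/(2R+2)$ for $i\ge2$.

Since $0\le v_i-u_i\le\varepsilon/2$, Lemma 4.5 gives (a), (b) and (c). Each of $F_1,\dots,F_{2K+1}$ is strictly increasing in $y$, which gives (e).

For (d), the point assigned to the index $1$ is $H^1$, which has the required properties by (B) and (C). To the indices $1+i$ and $K+1+i$ we assign

$$(g^i(t),\ s+1)\qquad\text{and}\qquad(\rho g^i(t'),\ s+1).$$

At either of these points $F_1>s+1-\varepsilon$, and all the terms involving slopes lie in $[0,\varepsilon/2]$. The requirements for functions from the same copy of the old system follow from the old property (d). Those for functions from the other copy follow from 4.4. This completes the induction.

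## V. The General Construction

We are now able to prove the lower bound, in a slightly more precise form.

**5.1 [Theorem].** *Let $q_1,\dots,q_N$ be positive integers, with $N=2^n-1$. There is a feasible, locally finite integer program in $n$ variables, whose inequalities fall into groups of sizes $q_1,\dots,q_N$, with the following property. For all sufficiently large $M$, every set consisting of one inequality from each group is an active set met by the algorithm.*

Put $Q=q_1\cdots q_N$ and $P_i=q_{i+1}\cdots q_N$, so that $P_0=Q$ and $P_N=1$. Each integer $s$ with $0\le s<Q$ has a unique expansion

$$s=\sum_{i=1}^N s_iP_i,\qquad 0\le s_i<q_i.$$

If $\sigma_i$ is the remainder of $s$ on division by $P_{i-1}$, then $s_i=\lfloor\sigma_i/P_i\rfloor$.

Take an adjustable system of dimension $n-1$, range $R=5Q^3$ and tolerance $\varepsilon=1/(4Q)$. Double it, this time with the slopes $\gamma_i=1/P_{i-1}$ for $i\ge2$. Rescale the resulting functions by setting

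$$G_0=F_0,\qquad G_1=F_1,\qquad G_i=P_{i-1}(F_i-R)\quad(i\ge2).$$

Our program is to maximize $G_0$ over $(h,y)\in Z^n$ subject to

$$G_i(h,y)\ge rP_i-\tfrac12\qquad(i=1,\dots,N;\ \ r=1,\dots,q_i).\tag{5.2}$$

We refer to this inequality as $(i,r)$. The inequalities are numbered by increasing $i$ and, for fixed $i$, by decreasing $r$. Constant terms are dropped from the objective and moved to the right in the inequalities.

With each $s\in\{0,\dots,Q-1\}$ we associate the tower $H^0,\dots,H^N$ whose parameters are

$$u_1=s,\qquad u_i=R-\lfloor s/P_{i-1}\rfloor\quad(i\ge2).$$

These lie in $\{0,\dots,R\}$. We have $v_1=s=\sigma_1$, and $v_i=R+\sigma_i/P_{i-1}$ for $i\ge2$. Since $P_{i-1}\varepsilon\le1/4$, parts (B) and (C) of Lemma 4.5 give

$$|G_i(H^i)-\sigma_i|<\tfrac14\qquad(i\ge1),\tag{5.3}$$

$$G_i(H^j)>P_{i-1}-\tfrac14\qquad(i\ge2,\ 0\le j<i).\tag{5.4}$$

Let us determine the label of $H^i$, for $i\ge1$. The largest right hand side in group $j$ is $P_{j-1}-\frac12$, so by 5.4 this point satisfies every group after the $i$-th. By 5.3 it violates $(i,r)$ precisely when $\sigma_i<rP_i$, that is, when $r>s_i$. The last of these inequalities in our numbering is $(i,s_i+1)$, and this is the label of $H^i$.

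Now let

$$J(s)=\{(1,s_1+1),\dots,(N,s_N+1)\}.$$

Assign $H^0$ to the objective and $H^i$ to the row $(i,s_i+1)$. Take $M$ large enough that $X$ contains the images of all $Q$ towers. Condition 1 of Lemma 2.2 follows from (A), condition 2 follows from Lemma 4.2, and condition 3 has just been verified. The algorithm therefore meets $J(s)$. As $s$ varies, these sets run through all selections of one inequality from each group.

It remains to check feasibility and local finiteness. For $s=Q-1$ the point $H^0$ satisfies the first group by (C) and the other groups by 5.4, so the program is feasible. By Lemma 4.2, the rational polyhedron defined by $G_i\ge G_i(H^i)$, $i=0,\dots,N$, contains a finite, positive number of lattice points. Its recession cone is therefore zero, which gives local finiteness. This completes the proof of Theorem 5.1.

The lower bound of Theorem 1.1 follows on choosing $q_i\ge\lfloor m/N\rfloor$ with sum $m$.

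As to the size of the data, the construction uses $n$ doublings. At each of them $L$ and $1/\eta$ may be taken to be integers bounded by a polynomial in $R$, the reciprocal of the tolerance, and the numerators and denominators already present. For fixed $n$, all numerators and denominators are thus bounded by a polynomial in $Q\le m^N$. Each row has only $n+1$ entries, including its right hand side, so clearing its denominators preserves such a bound. Theorem 1.1 is now proved.

A remark may be added about the starting point. In Section XII of [Scarf, 1979] the program is first solved without inequality number one, and the path is entered at the resulting primitive set, with $\xi^1$ adjoined. The zeroth row minimum of this set is the optimal value of the relaxed program. By the argument following Lemma 6.13 of that paper, this row minimum never increases along the path.

Take $q_1=2$ in our construction. The point $H^0$ belonging to $s=P_1-1$ is feasible for the relaxed program, and $G_0(H^0)$ is within $1/4$ of $-s-1$ for every $s$. The primitive sets constructed for $s\ge P_1$ therefore all come after the new starting point. Restoring a single inequality may thus require $q_2\cdots q_N$ active sets.

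## VI. Programs with No Redundant Inequalities

To prove Theorem 1.2 we tilt the inequalities of each group. The tilt will be too small to affect the towers, but large enough that each inequality becomes the strongest of its group at some distant value of $y$.

Take $q_1=1$, and take $q_2,\dots,q_N\ge\lfloor(m-1)/(N-1)\rfloor$ with sum $m-1$. Retain the objective and the inequality $(1,1)$ of Section V. For $i\ge2$ replace $(i,r)$ by

$$G_i(h,y)+\frac{P_ir^2}{8Q^3}\,y\ \ge\ rP_i-\tfrac12.\tag{6.1}$$

On our towers $0\le y\le Q$. Since $P_ir\le Q$ and $r\le Q$, the added term lies in $[0,1/8]$ there. By 5.3 and 5.4, the labels of $H^1,\dots,H^N$ are unchanged, and the program remains feasible.

The added term is constant on each layer, and by (A) the value of $G_i$ on the opposite layer exceeds $G_i(H^i)$ by more than $1$. Each new row of group $i$ therefore still has its unique minimum over the tower at $H^i$. Lemmas 4.2 and 2.2 apply as before. The program is locally finite, and the algorithm meets $Q=q_2\cdots q_N$ active sets.

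We must now find, for each inequality, a real point which violates it and no other. For $(1,1)$ the point $H^1$ of any of our towers will serve.

Consider next $(i,r)$ with $i\ge2$, and fix $y=4Q^3/r$, so that $4Q^2\le y\le4Q^3$. At this value of $y$ the inequality $(i,r')$ reads $G_i\ge\tau_{r'}$, where

$$\tau_{r'}=P_i\left(\frac r2-\frac{(r'-r)^2}{2r}\right)-\frac12.$$

The number $\tau_r$ is strictly the largest of these, and $0\le\tau_r\le Q/2$.

The function $F_i$ was obtained from some function $f_l$ of the adjustable system. Let $t$ have all coordinates equal to $R$, and let $\bar t$ differ from $t$ only in that $\bar t_l=0$. Let $h$ move along the segment from $g^l(t)$ to $g^l(\bar t)$, or along its image under $\rho$ if $F_i$ belongs to the reflected copy.

Throughout this segment $G_1>y-\varepsilon>Q$. By (d) and 4.4 we also have $F_j>R+1-\varepsilon$ for every $j\ge2$ other than $i$, since the terms involving slopes are non-negative. Hence $G_j>P_{j-1}-\frac14$. All inequalities outside group $i$ are therefore satisfied.

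By (d), at the beginning of the segment

$$G_i>y-\tfrac54>\tau_r,$$

and at its end

$$G_i<y+\tfrac14-R<0\le\tau_r.$$

At a suitable intermediate point $G_i$ is less than $\tau_r$ and greater than every other $\tau_{r'}$. This point violates $(i,r)$ alone, and Theorem 1.2 follows.

I do not know whether the exponent $2^n-1$ can be attained without redundant inequalities when $n\ge2$.

## VII. Programs with Zero-One Variables

In the preceding examples the zeroth row minimum changed from each of the constructed primitive sets to the next. We now give an example in which a doubly exponential number of steps are taken while it stays fixed. In this section $X=\{Ah:h\in\{0,1\}^n\}$.

List the vertices of the cube as $p_0,p_1,\dots,p_N$, so that consecutive vertices differ in one coordinate, with $p_0=0$ and $p_1=(1,0,\dots,0)$. The reflected Gray code is such a list. We maximize

$$h_1+2h_2+\dots+2h_n,$$

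which is $0$ at $p_0$, $1$ at $p_1$, and at least $2$ at all other vertices.

For $j=1,\dots,N$ the $j$-th inequality has the form

$$D_j(h)=\sum_l w_l\,|h_l-c_l|\ \ge\ 3,$$

where the vertex $c$ and the weights $w_l$ depend on $j$. On the cube, $D_j$ is an affine function with coefficients $\pm w_l$. The choices are as follows.

- If $j\le N-2$, take $c=p_{j+1}$. The coordinate in which $c$ differs from $p_{j+2}$ has weight $1$, the one in which it differs from $p_j$ has weight $2$, and the rest have weight $3$.
- If $j=N-1$, take $c=p_N$. The coordinate in which $c$ differs from $p_{N-1}$ has weight $2$, and the rest have weight $3$.
- If $j=N$, take $c=p_N$, with all weights equal to $3$.

The $j$-th inequality is violated by exactly those of $p_j,p_{j+1},p_{j+2}$ which exist. The label of $p_j$ is therefore $j$, and $p_0$ is feasible. For $j<N$ we have

$$D_j(p_{j+1})<D_j(p_{j+2})<D_j(p_j)<3,\tag{7.1}$$

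where the term $D_j(p_{j+2})$ is omitted if $j=N-1$.

Consider any sequence

$$1=i_1<i_2<\dots<i_k=N$$

whose successive differences are $1$ or $2$, and let $J=\{i_1,\dots,i_{k-1}\}$. Assign $p_1$ to the objective, and $p_{i_{\nu+1}}$ to row $i_\nu$ for $\nu<k$. We verify the conditions of Lemma 2.2.

The objective has its unique minimum over the selected points at $p_1$. In row $j=i_\nu$ the unique minimum is at $p_{j+1}$ if that point is selected, and at $p_{j+2}$ if it is not, by 7.1. In either case it is at $p_{i_{\nu+1}}$. This gives condition 1.

The point $p_0$ is below $p_1$ in the objective. Any other omitted point is $p_{j+1}$ for some $j=i_\nu$ with $i_{\nu+1}=j+2$, and it is below $p_{j+2}$ in row $j$. This gives condition 2. Condition 3 holds because $p_{i_\nu}$ has the label $i_\nu$.

Different sequences give different sets $J$. The number of sequences is the number of ordered ways of writing $N-1$ as a sum of ones and twos. This is $\varphi_N$, where $\varphi_1=\varphi_2=1$, and the first assertion of Theorem 1.3 is proved.

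For the second assertion, consider any program with $n$ zero-one variables and $m$ inequalities, and a primitive set on its path. Let $S$ be the set of its members which lie in $X$. There are at most $2^{2^n}$ possibilities for $S$.

The primitive set contains $m+1-|S|$ slack vectors. At least $m-|S|$ of the labels $1,\dots,m$ do not occur in $S$, and the slack vectors with these labels must be present. At most one slack vector is left undetermined, and its label is either $0$ or a label occurring in $S$. There are thus at most $2^n+1$ primitive sets on the path for each $S$. This completes the proof of Theorem 1.3.

The logarithm of the greatest length of the path for $n$ zero-one variables is therefore of exact order $2^n$. Its ratio to $2^n$ lies asymptotically between $\log\frac{1+\sqrt5}2$ and $\log2$; our arguments do not determine it more closely.
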